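# POLYNOMIALLY MANY EXTREME IDEALS FOR ANY FIXED NUMBER OF CRITERIA IN SERIES-PARALLEL ORDERS AND ORDERS OF BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

Given $d$ weight functions on an ordered set with $n$ elements, the weight vectors of its ideals span a polytope in $\mathbb R^d$. Average weight, test reliability and all other quasiconvex objectives attain their maxima at its vertices. We prove that there are $n^{O(d)}$ vertices for series-parallel orders, including rooted trees, and $n^{O(dt)}$ when the cover graph has treewidth $t\ge1$. For fixed $d$ and $t$ they can be listed in polynomial time. This answers a question of Eppstein, who proved polynomial bounds for $d=2$. For $d\ge2$ and $t\ge3$, the exponent $dt$ is optimal up to a constant factor, both for the number of vertices and, under the exponential time hypothesis, for maximizing a convex quadratic objective. On arbitrary orders the latter problem is NP-hard with two weight functions of mixed signs.

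---

Suppose a firm selects projects from a finite set $P$, where $p<p'$ means that $p'$ can be selected only together with $p$. The admissible selections are the *ideals* of $P$. Faigle and Kern (1994) maximize the quotient $r(I)/s(I)$ of two nonnegative weight functions over all ideals in polynomial time, and give special algorithms for rooted trees.

Two weight functions are often not enough. If the gains depend linearly on an unknown price, then finding an ideal of maximum average weight for every price involves three. So does the LP-relaxation of Faigle and Kern's cardinality restricted average weight problem, where the third function is the size. Their reliability quotient from test construction involves more as soon as a test measures several factors.

We therefore consider a weighting $w:P\to\mathbb Q^d$ with arbitrary signs, write $w(I)=\sum_{p\in I}w(p)$, and study
$$\Pi(P,w)=\operatorname{conv}\{w(I): I\text{ an ideal of }P\}.$$
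A function is *quasiconvex* if its lower level sets are convex. Such a function attains its maximum over a polytope at a vertex. Convex functions are quasiconvex, and so are $y/z$ and $(y_1^2+\dots+y_{d-1}^2)/z$ on the half-space $z>0$. One list of vertices thus solves all these problems at once. The issue is the length of the list.

For $d=2$, rooted trees were treated by Carlson and Eppstein (2006). Eppstein (2018) proved that $\Pi(P,w)$ has at most $2n$ vertices for series-parallel orders and $O(n^{t+2})$ for orders of treewidth $t$. Here the *treewidth* of an order is that of its cover graph. Fernández-Baca and Slutzki (1994) have related results for other graph problems.

These arguments use the fact that a Minkowski sum of two polygons has no more vertices than the two polygons together. In dimension three the numbers may multiply. Moreover, bounds on planar projections do not yield polynomial bounds in space (see the discussion in Gajjar and Radhakrishnan 2019). Eppstein left open whether his classes admit polynomial bounds for $d\ge3$. He also asked for such a bound for polytopes built by Minkowski sums and convex hulls of unions, and for lower bounds and hardness results.

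Section 1 gives the lower bounds. Section 2 contains the main geometric theorem. Its idea is to count the vertices of a sum of $d$ polytopes rather than those of one polytope. For fixed $d$, this quantity grows by only a constant factor in each round of a dynamic program with boundedly many states. Section 3 applies the theorem to ideals and to the LP-relaxation of the cardinality restricted problem. We do not obtain a polynomial bound for the integer cardinality restricted problem on these classes.

## 1. HARDNESS RESULTS

The exponential time hypothesis (ETH) asserts that 3-SAT has no algorithm that is subexponential in the number of variables. A standard consequence of the sparsification lemma (Impagliazzo, Paturi and Zane 2001) is that, under ETH, MAX CUT on $N$ vertices cannot be solved in time $O(2^{\delta N})$ for some $\delta>0$.

**Theorem 1.** *Consider the following problem.*

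**Instance:** *An ordered set $P$ of height 1, weightings $r_1,\dots,r_{d-1},s:P\to\mathbb Z$ and an integer $R$, with numbers written in binary.*

**Question:** *Is there an ideal $I$ with $r_1(I)^2+\dots+r_{d-1}(I)^2+s(I)\ge R$?*

(a) *The problem is NP-complete for $d=2$.*

(b) *Under ETH there is an $\alpha>0$ such that, for all fixed $d\ge2$ and $t\ge3$, the problem on orders of treewidth at most $t$ cannot be solved in time $O(\ell^{\alpha dt})$, where $\ell$ is the input length.*

We use one square with geometrically decreasing coefficients to enforce many conditions. This idea comes from nonconvex quadratic programming (Pardalos and Vavasis 1991, Matsui 1996). We also double a construction at each level, as in Carstensen's (1983) lower bound for parametric shortest paths. Her paper also gives exponentially many breakpoints for parametric cuts in general networks. Our task is to place many ideals exactly on a parabola while keeping the treewidth small.

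**The block.** Fix integers $b,h,c\ge1$. Divide the *positions* $1,\dots,L=bh$ into $h$ consecutive groups of size $b$. Take $c$ complete binary trees with $h$ levels each, the leaves being on level 1. A node $u$ on level $j$ has multiplicity $\omega_u=2^{j-1}$, so every level has total multiplicity $W=c2^{h-1}$. For each position $i$ in group $j$, the node $u$ carries two variables $\xi_{u,i},\eta_{u,i}\in\{-1,1\}$.

A node $u$ *reads* its left child, the right child of that child, the right child of the latter, and so on. Thus $u$ reads one node on each lower level. Every node is read by at most one other node, so the reading relation is a forest. For a position $l$ in the group of $u$, put $u(l)=u$. For a position $l$ in an earlier group, let $u(l)$ be the node read by $u$ that carries $l$.

Put $a_i=(9W)^{L-i}$ and $\varepsilon=1/(8W)$, so that $\sum_{l>i}a_l\le\varepsilon a_i$. Define the integer-valued functions
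$$\rho=\sum_{u,i}\omega_ua_i\,\frac{\xi_{u,i}-\eta_{u,i}}2,$$
$$E=\sum_{u,i}\omega_ua_i\sum_{l<i}a_l\bigl(\xi_{u,i}\eta_{u(l),l}+\eta_{u,i}\xi_{u(l),l}\bigr)-W\sum_ia_i^2 .$$
Position $i$ is *consistent* if there is a sign $\sigma_i$ with $\xi_{u,i}=-\eta_{u,i}=\sigma_i$ for all nodes $u$ carrying $i$.

**Lemma 1.** *If all positions are consistent, then $\rho=W\sum_ia_i\sigma_i$ and $\rho^2+WE=0$. Otherwise $\rho^2+WE\le-1$.*

**Proof.** Put $\lambda=\rho/W$. Then
$$\frac{\rho^2+WE}{W^2}=-\lambda^2+\frac{2\lambda\rho+E}{W}=-\lambda^2+\sum_{i=1}^LG_i,$$
where
$$G_i=\frac{a_i}W\sum_u\omega_u\Bigl[\xi_{u,i}\Bigl(\lambda+\sum_{l<i}a_l\eta_{u(l),l}\Bigr)+\eta_{u,i}\Bigl(-\lambda+\sum_{l<i}a_l\xi_{u(l),l}\Bigr)\Bigr]-a_i^2 .$$
Suppose that all positions before $i$ are consistent, and put $\mu_i=\lambda-\sum_{l<i}a_l\sigma_l$. The two inner parentheses equal $\mu_i$ and $-\mu_i$. Hence
$$G_i=2a_i\theta_i\mu_i-a_i^2,\qquad\text{where }\ \theta_i=\frac1W\sum_u\omega_u\frac{\xi_{u,i}-\eta_{u,i}}2 .$$
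If $i$ is consistent too, then $\theta_i=\sigma_i$ and $G_i=\mu_i^2-\mu_{i+1}^2$. These terms telescope, starting from $\mu_1=\lambda$. If all positions are consistent, the formula for $\rho$ is immediate and gives $\mu_{L+1}=0$. This proves the first assertion.

Otherwise let $i$ be the first inconsistent position. The numbers $(\xi_{u,i}-\eta_{u,i})/2$ lie in $\{-1,0,1\}$ and are neither all $1$ nor all $-1$. So $|\theta_i|\le1-1/W=1-8\varepsilon$.

For $j>i$, both inner parentheses of $G_j$ have absolute value at most $|\mu_i|+2a_i$. Hence $\sum_{j>i}G_j\le2\varepsilon a_i(|\mu_i|+2a_i)$. Altogether,
$$\begin{aligned}
\frac{\rho^2+WE}{W^2}&\le-\mu_i^2+2(1-7\varepsilon)a_i|\mu_i|-(1-4\varepsilon)a_i^2\\
&\le\bigl((1-7\varepsilon)^2-1+4\varepsilon\bigr)a_i^2\le-3\varepsilon a_i^2<0.
\end{aligned}$$
The second assertion follows by integrality. ∎

**From polynomials to orders.** Let $f$ be an integer multilinear polynomial of degree at most two in sign variables, with nonnegative coefficients on its quadratic terms. The polynomial $E$ has this form. Substitute $2x-1$ for every sign variable, and let $f_0$ be the resulting constant term.

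Define an order $P(f)$ with one minimal element for each variable and, for each quadratic term, one element above its two variables. Let $s$ assign to each element the coefficient of its term after the substitution. An ideal $I$ determines an assignment by giving the sign $+1$ to the variables in $I$ and $-1$ to the others. For this assignment,
$$s(I)+f_0\le f,\tag{1}$$
with equality if $I$ contains all quadratic terms whose variables it contains. The substitution turns $\rho$ into an integer linear form without constant term, so $\rho$ is also a weighting of $P(f)$.

Suppose the variables are placed at the nodes of a forest, $2b$ per node, and every quadratic term involves one node or two adjacent nodes. Then $P(f)$ has treewidth at most $4b-1$. Indeed, root the forest and use one bag for the variables of each node together with those of its parent. For each quadratic term, attach a bag containing that term and its two variables.

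**Proof of Theorem 1.** Membership in NP is clear. Put $e=d-1$. Let $G$ be a graph with $N=ebh$ vertices and $m\ge1$ edges. Take $e$ disjoint blocks with $c=2m$, and denote their functions by $\rho_j,E_j$. Identify the vertices of $G$ with the positions of these blocks.

For each edge $\{p,p'\}$ of $G$, reserve one tree in the block of $p$ and another in the block of $p'$, never reserving a tree twice. In these trees choose nodes $u$ and $u'$ carrying $p$ and $p'$, and form the product $\xi_{u,p}\eta_{u',p'}$. Let $H$ be the sum of these $m$ products. The reading relation remains a forest when the links $uu'$ are added. Put
$$M=2m,\qquad f=M^2W\sum_jE_j+H,\qquad r_j=M\rho_j .$$
Then $P(f)$ has treewidth at most $4b-1$. By (1), the maximum of $\sum_jr_j(I)^2+s(I)+f_0$ over its ideals equals the maximum of
$$M^2\sum_j(\rho_j^2+WE_j)+H$$
over all assignments.

By Lemma 1, an inconsistent assignment has value at most $-M^2+m<-m$. A consistent one has value $-\sum_{\{p,p'\}}\sigma_p\sigma_{p'}=2\kappa-m$, where $\kappa$ is the size of the cut defined by $\sigma$. So $G$ has a cut of size at least $\kappa_0$ if and only if the answer is yes for $R=2\kappa_0-m-f_0$.

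The order has $O(eb^2m2^h)$ elements, and all numbers have $N^{O(1)}$ bits. The choice $e=h=1$, $b=N$ proves (a).

For (b), take $b=\lfloor(t+1)/4\rfloor$, and add isolated vertices to $G$ until $eb$ divides $N$. Then $eb\ge dt/12$ and $\ell\le2^{N/(eb)}N^{O(1)}$. With $\alpha=\delta/24$, we get
$$\ell^{\alpha dt}\le2^{\delta N/2}N^{O(1)}.$$
If $\alpha dt\ge1$, this bound also covers the construction of the instance, so the supposed algorithm contradicts ETH. If $\alpha dt<1$, the algorithm has no time to inspect all weights, which is necessary even when all $r_j$ vanish. ∎

The same construction gives an unconditional bound.

**Proposition 1.** *For fixed $d\ge2$ and $t\ge3$, there are $n$-element orders of height 1 and treewidth at most $t$ for which $\Pi(P,w)$ has $\Omega\bigl(n^{(d-1)\lfloor(t+1)/4\rfloor}\bigr)$ vertices, for a suitable $w:P\to\mathbb Z^d$.*

**Proof.** Choose $e$ and $b$ as in part (b) above. Take $e$ blocks with $c=1$, and put $f=W\sum_jE_j$ and $w=(\rho_1,\dots,\rho_e,s)$. The order $P(f)$ has $O(2^h)$ elements. By Lemma 1 and (1), all points $w(I)$ lie in the convex region
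$$y_1^2+\dots+y_e^2+z+f_0\le0 .$$
The $2^{ebh}$ consistent assignments give distinct points on its boundary, because the sums $\sum_ia_i\sigma_i$ are distinct. Every boundary point of this region is extreme, so these points are vertices of $\Pi(P(f),w)$. Isolated elements of weight zero supply the intermediate values of $n$. ∎

## 2. MIXING SUMS AND CONVEX HULLS

All polytopes in this section lie in $\mathbb R^d$, and $v(Q)$ denotes the number of vertices of $Q$. We allow the empty polytope; a Minkowski sum with an empty summand is empty. We will repeatedly use the distributive law
$$\operatorname{conv}(A\cup B)+C=\operatorname{conv}\bigl((A+C)\cup(B+C)\bigr).\tag{2}$$

The following definition describes dynamic programming on a tree. A *scheme with $q$ states* is a rooted tree in which every inner node has two children and every node $u$ carries polytopes $Q_u^1,\dots,Q_u^q$. At a leaf, each of these is a point or empty. At an inner node $u$ with children $x$ and $y$,
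$$Q_u^i=\operatorname{conv}\bigcup_{(j,l)\in R_u^i}\bigl(Q_x^j+Q_y^l\bigr),\tag{3}$$
where $R_u^i$ is an arbitrary set of pairs of states.

**Theorem 2.** *Every polytope of a scheme in $\mathbb R^d$ with $q$ states and $n$ leaves has at most*
$$(2q)^{6d\lceil\log_2n\rceil}$$
*vertices.*

We first reduce long sums to sums of $d$ terms. Bounds for Minkowski sums in fixed dimension are due to Gritzmann and Sturmfels (1993), and Weibel (2012) relates the face numbers of a long sum to those of its short partial sums. The version we need follows from the support vector argument familiar from sample compression (Littlestone and Warmuth 1986).

**Lemma 2.** *For nonempty polytopes $Q_1,\dots,Q_m$ with $m\ge d$,*
$$v(Q_1+\dots+Q_m)\le\sum_{\substack{J\subseteq\{1,\dots,m\}\\|J|=d}}v\Bigl(\sum_{j\in J}Q_j\Bigr).$$

**Proof.** A vertex $x$ of the whole sum has a unique representation $x=x_1+\dots+x_m$ with $x_j\in Q_j$. A linear functional has $x$ as its unique maximizer exactly when it has $x_j$ as its unique maximizer on $Q_j$ for every $j$. For $J\subseteq\{1,\dots,m\}$, put
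$$K_J=\{z\in\mathbb R^d:\ z\cdot(x_j-y)\ge1\text{ for all }j\in J\text{ and all vertices }y\ne x_j\text{ of }Q_j\}.$$
Scaling a functional that exposes $x$ shows that $K_{\{1,\dots,m\}}$ is nonempty. Let $z^*$ be its unique point of least Euclidean norm.

By the optimality conditions, $z^*$ is a nonnegative combination of the normals of constraints that are tight at $z^*$. By Carathéodory's theorem for cones, at most $d$ of these normals suffice. Choose a set $J$ of size $d$ containing the indices $j$ from which they come. The same optimality conditions show that $z^*$ is the point of least norm in $K_J$. Moreover, $x_J=\sum_{j\in J}x_j$ is a vertex of $\sum_{j\in J}Q_j$, being the unique maximizer of $z^*$.

The pair $(J,x_J)$ determines the points $x_j$ for $j\in J$. These determine $K_J$, and hence $z^*$. Finally, $z^*$ determines $x$ as its unique maximizer on the whole sum. Thus $x\mapsto(J,x_J)$ is injective. ∎

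Fix an integer $a\ge1$. Let $\mathcal C_0$ consist of the single points and the empty set. Let $\mathcal C_{g+1}$ consist of all convex hulls of unions of at most $a$ sets of the form $A+B+C$ with $A,B,C\in\mathcal C_g$. Every class contains $\{0\}$, so $\mathcal C_g\subseteq\mathcal C_{g+1}$.

**Lemma 3.** *A sum of $d$ members of $\mathcal C_g$ has at most $(8a)^{dg}$ vertices. In particular, so has every member of $\mathcal C_g$.*

**Proof.** The case $g=0$ is clear. By (2), a sum of $d$ members of $\mathcal C_{g+1}$ is the convex hull of at most $a^d$ polytopes, each a sum of $3d$ members of $\mathcal C_g$. Each of its vertices is a vertex of one of these polytopes. By Lemma 2 and induction, it has at most
$$a^d\binom{3d}d(8a)^{dg}\le(8a)^{d(g+1)}$$
vertices. For the last assertion, add $d-1$ copies of $\{0\}$. ∎

It remains to reduce a scheme to logarithmic depth. We do so by the method of Brent (1974).

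**Proof of Theorem 2.** Take $a=q^3$. Write $|u|$ for the number of leaves in the subtree at $u$. For a node $z$ in that subtree, let $C_{u,z}^{ij}$ be the value that (3) gives to $Q_u^i$ when $Q_z^j$ is replaced by $\{0\}$ and all other polytopes at $z$ are replaced by the empty set. Call $|u|-|z|$ the *size* of the pair $(u,z)$. A pair of size zero has $u=z$, and its polytopes lie in $\mathcal C_0$.

By (2), we have
$$Q_u^i=\operatorname{conv}\bigcup_l\bigl(C_{u,x}^{il}+Q_x^l\bigr)\tag{4}$$
for every $x$ in the subtree at $u$, and
$$C_{u,z}^{ij}=\operatorname{conv}\bigcup_l\bigl(C_{u,x}^{il}+C_{x,z}^{lj}\bigr)\tag{5}$$
for every $x$ on the path from $u$ to $z$.

**Claim.** If $|u|\le2^h$, then all $Q_u^i$ lie in $\mathcal C_{2h}$. If $(u,z)$ has size at most $2^h$, then all $C_{u,z}^{ij}$ lie in $\mathcal C_{2h+1}$.

We use induction on $h$, proving the two assertions in this order.

The first is clear for a leaf, which covers $h=0$. If $m=|u|\ge2$, let $x$ be a lowest node in the subtree at $u$ with $|x|>m/2$. Its children $y,y'$ have at most $m/2$ leaves each, and $(u,x)$ has size less than $m/2$. Substitute (3) at $x$ into (4). This expresses $Q_u^i$ as the convex hull of at most $q^3$ sums of the form
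$$C_{u,x}^{il}+Q_y^{l'}+Q_{y'}^{l''}.$$
All summands lie in $\mathcal C_{2h-1}$ by induction. Hence $Q_u^i\in\mathcal C_{2h}$.

For the second assertion, let $(u,z)$ have size $m\ge1$. Let $x$ be the last node on the path from $u$ to $z$ with $|u|-|x|\le m/2$. Then $x\ne z$. Let $y$ be its child on the path and $y'$ its other child. Both $(u,x)$ and $(y,z)$ have size at most $m/2$, and $|y'|\le m$. By (5) and (3), $C_{u,z}^{ij}$ is the convex hull of at most $q^3$ sums of the form
$$C_{u,x}^{il}+C_{y,z}^{l'j}+Q_{y'}^{l''}.$$
The first two summands lie in $\mathcal C_{2h}$ by induction, or because their pairs have size zero when $h=0$. The third lies there by the first assertion. This proves the Claim.

Lemma 3 with $g=2\lceil\log_2n\rceil$ now gives the theorem. ∎

In particular, Eppstein's geometric question has a positive answer.

**Corollary 1.** *If a polytope in $\mathbb R^d$ is given by an expression with $n$ occurrences of points, combined by Minkowski sums and convex hulls of unions, then it has at most $(2n)^{12d}$ vertices.*

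**Proof.** Use the binary expression tree with two states. The first carries $\{0\}$, so $R_u^1=\{(1,1)\}$. The second carries the value of the subexpression. Take $R_u^2=\{(2,2)\}$ for a sum and $R_u^2=\{(1,2),(2,1)\}$ for a convex hull. ∎

## 3. ROOTED TREES AND TREE-LIKE ORDERS

A *series-parallel* order is built from single elements by taking disjoint unions and by placing one order entirely below another. Rooted trees are examples, and their nonempty ideals are the subtrees containing the root.

**Theorem 3.** *Let $P$ be an ordered set with $n\ge2$ elements, and let $w:P\to\mathbb Q^d$.*

(a) *If $P$ is series-parallel, then $\Pi(P,w)$ has $n^{O(d)}$ vertices.*

(b) *If $P$ has treewidth at most $t$, where $t\ge1$, then $\Pi(P,w)$ has $n^{O(dt)}$ vertices.*

*The vertices can be listed, each with a corresponding ideal, in time $n^{O(d)}$ or $n^{O(dt)}$, respectively, times a polynomial in the input length. The same statements hold when only nonempty ideals are admitted. All implied constants are absolute.*

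**Proof.** Call a choice of one state at every node of a scheme *admissible* if it respects the relations $R_u^i$ and selects a nonempty polytope at every leaf. Its *value* is the sum of the selected points. By (2), the convex hull of the polytopes at the root is the convex hull of all these values. It therefore suffices to give schemes whose values are exactly the vectors $w(I)$.

(a) Use the decomposition tree of $P$, which has $n$ leaves and can be found in polynomial time (Valdes, Tarjan and Lawler 1982). There are three states, recording whether the ideal contains none, all, or a proper nonempty part of the suborder at a node.

At the leaf $p$, the three polytopes are $\{0\}$, $\{w(p)\}$ and $\emptyset$. At a disjoint union, all pairs of states are allowed. At a series composition, a pair is allowed if the state of the lower part is "all" or the state of the upper part is "none." In both cases the pair determines the state of the parent. Admissible choices correspond exactly to ideals.

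(b) Find a tree decomposition of the cover graph of width at most $t$ with at most $n$ bags, in time $n^{O(t)}$ (Arnborg, Corneil and Proskurowski 1987). Root it. For each $p\in P$, attach a *special* leaf with bag $\{p\}$ to a bag containing $p$. By duplicating bags and adding leaves with empty bags, arrange that each inner node has two children. There are $O(n)$ leaves.

The states at a node are the subsets of its bag that violate no cover relation inside the bag. There are at most $2^{t+1}$ of them. At a special leaf, the state $A$ carries the point $w(A)$. At other leaves, every state carries $0$. States of the children are allowed if they agree with the state of the parent on the elements they share with its bag.

The bags containing a given element form a subtree, so an admissible choice defines a subset $I$ of $P$. Every cover relation lies in a bag, so $I$ is an ideal. Each ideal arises in this way, and the value of the choice is $w(I)$.

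In both cases, one additional bit in the state can record whether any element has been selected. This allows us to exclude the empty ideal. Theorem 2, summed over the states at the root, gives the stated bounds.

To list the vertices, evaluate (3) from the leaves upward. Let $V$ be the bound of Theorem 2, which holds at every node. Each application of (3) produces at most $q^2V^2$ candidate points. Discard duplicates, remove the nonvertices by linear programming, and keep a pointer to the origin of each remaining point. At the root, prune the union of the lists in the same way. Every point is the weight of a subset of $P$, so all coordinates have polynomial length. ∎

Proposition 1 shows that the exponent in (b) is optimal up to a constant factor for $d\ge2$ and $t\ge3$. The same holds in (a) for $d\ge2$, since an antichain with generic weights gives a zonotope with $\Theta(n^{d-1})$ vertices.

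**Corollary 2.** *Fix $d$ and $t$. On series-parallel orders and orders of treewidth at most $t$, the function $\Phi(w(I))$ can be maximized over all ideals, or all nonempty ideals, in polynomial time. Here $\Phi$ is any function that is quasiconvex on the corresponding polytope and whose values can be compared in polynomial time.*

For the quadratic objective of Theorem 1, the running time is $\ell^{O(dt)}$. This matches the conditional lower bound.

We now return to the cardinality constraint. Its LP-relaxation has the feasible region
$$X_k=\Bigl\{x\in[0,1]^P:\ x(p)\ge x(p')\text{ for }p<p',\ \ \sum_px(p)=k\Bigr\},\qquad 0\le k\le n.$$
Write $w(x)=\sum_px(p)w(p)$.

**Corollary 3.** *Fix $d$ and $t$, and let $P$ be series-parallel or of treewidth at most $t$. Given $w:P\to\mathbb Q^d$, one can compute in polynomial time a list of ideals with the following property. For every $k$ and every $\Phi$ that is quasiconvex on $w(X_k)$, the maximum of $\Phi(w(x))$ over $X_k$ is attained at a convex combination of the incidence vectors of at most two listed ideals.*

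**Proof.** Apply Theorem 3 to the weighting $(w,1)$ in dimension $d+1$. Without the cardinality equation, the constraints describe the convex hull of the incidence vectors of the ideals. Hence $w(X_k)\times\{k\}$ is the section of $\Pi(P,(w,1))$ by the hyperplane on which the last coordinate is $k$. Every vertex of this section is a vertex of $\Pi(P,(w,1))$ or lies on one of its edges. ∎

For an antichain and integer $k$, the vertices of $X_k$ are integral. We can then compute the vertices of $w(X_k)$, expose each by a linear functional, and recover a corresponding $k$-set by sorting. With $\Phi(y,z)=y^2/z$ and positive item variances, this solves the test construction problem of Faigle and Kern in polynomial time. That special case also follows from Onn and Rothblum (2004).

## 4. REMARKS AND OPEN PROBLEMS

Theorem 2 does not refer to orders. It applies to any family of solutions recognized by a finite tree automaton. This includes families defined by a fixed monadic second-order formula on graphs of bounded treewidth (Arnborg, Lagergren and Seese 1991). Weights that are polynomials of fixed degree in a fixed number of parameters are covered by using one criterion for each monomial.

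Among minor-closed classes of cover graphs, bounded treewidth is necessary for a polynomial number of vertices. Every other such class contains all planar graphs (Robertson and Seymour 1986). Gajjar and Radhakrishnan construct planar acyclic networks, with source and sink on a common face, that have $n^{\Omega(\log n)}$ parametric shortest paths. The source-sink paths correspond to the ideals in the left-to-right order of the faces. This order has a planar cover graph, and path length is an affine function of the ideal.

For the integer cardinality restricted problem, we may add the number of selected elements to the state. Theorem 2 then gives only $n^{O(d(t+\log n))}$ vertices.

Several questions remain. What is the exact exponent in Corollary 1? In particular, can a rooted tree with three weight functions have more than $O(n^2)$ extreme subtrees? Is the number of extreme ideals quasipolynomial for orders of dimension three when $d$ is fixed? Can the cardinality restricted maximum weight ideal problem be solved in quasipolynomial time on those orders?
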